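# Staggered Release in Diffusion-Based Molecular Timing Channels: Iterated-Logarithm Laws for Detection from the First K Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies one-shot communication over diffusion-based molecular timing channels without flow. The transmitter releases $M$ identical particles in a fixed time window, and the receiver measures only the first $K$ arrival times. If the particles are released simultaneously, then for fixed $K$ and fixed error probability $\varepsilon$ the largest constellation has order $(\log M)^2$. It is shown that simultaneous release is asymptotically optimal for $K=1$, and loses an unbounded factor for every fixed $K\ge2$. For all but countably many $\varepsilon$, the optimal order over all release schedules is $(\log M)^2$ times a product of $K-1$ iterated logarithms of $M$, selected by an explicit expansion of $1-\varepsilon$. For $\lceil A(\log M)^2\rceil$ messages, with $A>0$ and $K\ge2$ fixed, the minimal error probability is asymptotic to $K^K/\big(K!\,(\log^*M)^{K-1}\big)$. Finally, when $K$ has order $\log\log M$, staggering the release increases the leading term of the number of bits.

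## I. Introduction

In a molecular timing channel, a message determines when particles are released, and the receiver infers it from the times at which they arrive. In the diffusion-based molecular timing (DBMT) channel without flow, the propagation delay has the heavy-tailed Lévy distribution. Waiting for all the particles is therefore costly, which makes receivers that stop after a few arrivals attractive.

Murin, Farsad, Chowdhury and Goldsmith [1] proposed releasing $M$ particles simultaneously and detecting from the first arrival (FA). Their Theorem 6 gives vanishing error when the number of bits scales as $\log\log M$, and its derivation uses a constellation of order $\log M$ points. A footnote in their treatment of binary signaling argues that simultaneous release is best, and they retain it for larger constellations. The follow-up [2, Remarks 6 and 7] mentions detectors that use several early arrivals, and constellations that grow with $M$, but does not analyze them.

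For simultaneous release, the early arrivals are well understood. A Gumbel approximation of the FA was used for capacity bounds in [3]. The joint limit law of the first $K$ arrivals, on the time scale $(\log M)^{-2}$, appears in [4]. The achievability of order $(\log M)^2$ messages follows from these works and is not claimed as new. Early arrivals under prescribed injection profiles were studied in [5], [6], without a coding problem. Coding with many release times was studied in [7], [8], for receivers that are not limited to the first few arrivals.

This work asks how large the constellation can be when the receiver keeps the first $K$ arrivals and the release schedule is *arbitrary*. The window and the noise scale are fixed, and $M\to\infty$. The answers are as follows.

- For $K=1$, no schedule improves on simultaneous release, even in the leading constant (Theorem 1).
- For fixed $K\ge2$, each arrival after the first multiplies the optimal constellation size by an iterated logarithm. The order is determined for all error probabilities outside a countable set (Theorem 2).
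- For $\lceil A(\log M)^2\rceil$ messages and fixed $K\geq 2$, the minimal error probability tends to zero, and its exact asymptotic form is found. For two arrivals it is $2/\log^*M$ (Theorem 3).
- For $K$ between a large constant and $\log\log M$, the gain in bits has order $K\log(e\log\log M/K)$. With simultaneous release it is $O(\log K)$ (Theorem 4).

The gain has a simple source. A small batch released early begins to arrive gradually, whereas a large batch released late begins to arrive abruptly. If both are aimed at the same instant, the *logarithm of the gap* between their arrivals reveals the time scale of the gradual batch. This scale is a second coordinate that can carry information. The converse bounds show that, in the regimes above, no schedule does essentially better than a hierarchy of such batches.

Section II formulates the problem, and Section III treats FA detection and simultaneous release. Section IV constructs the staggered codes. Section V establishes the limits for fixed $K$, and Section VI lets $K$ grow. Section VII concludes.

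**Notation:** Logarithms are natural, and

$$S=(\log M)^2,\qquad W_1=\log\log M,\qquad W_{j+1}=\log W_j .$$

The number of logarithms needed to bring $M$ to at most $1$ is $\ell=\log^*M$. We write $n=K-1$ and $x_+=\max\{x,0\}$. A Poisson random variable with mean $a$ is denoted by $\mathrm{Poi}(a)$. The constant $C$ may change between occurrences. It depends only on the channel parameters $c,\Delta$ and, where $K$ is fixed, on $K$. Throughout, $M$ is sufficiently large.

## II. Problem Formulation

### A. System Model

The physical assumptions are those of [1].

**A1)** The terminals are synchronized, and release and arrival times are exact.

**A2)** The particles are indistinguishable and are absorbed on arrival.

**A3)** The propagation delays are independent and identically distributed.

**A4)** There is a single transmission into an empty medium.

A *schedule* is a vector $\mathbf x\in[0,\Delta]^M$. Particle $m$ arrives at time $x_m+Z_m$. The receiver observes the $K$ smallest arrival times, $T_1<\dots<T_K$.

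A *code* assigns a schedule to each of $N$ equiprobable messages and specifies a decoder. Its average error probability is $P_e$. The code is *simultaneous* if each of its schedules has all entries equal.

Let $N_K(M,\varepsilon)$ be the largest size of a code with $P_e\le\varepsilon$. Let $P_K(M,N)$ be the infimum of $P_e$ over codes of size $N$.

### B. The DBMT Channel

The delays have Lévy density and distribution function

$$f(z)=\sqrt{\frac{c}{2\pi z^3}}\,e^{-c/(2z)},\qquad F(z)=\operatorname{erfc}\sqrt{\frac c{2z}}\le e^{-c/(2z)}$$

for $z>0$. Both vanish for $z\le0$. The Gaussian Mills ratio at $y$ lies between $y/(1+y^2)$ and $1/y$. This fact at $y=\sqrt{c/z}$, and differentiation of $f$, give

$$\frac{c}{2z^2}\le\frac{f(z)}{F(z)}\le\frac{c}{2z^2}\Big(1+\frac zc\Big),\qquad \frac{f'(z)}{f(z)}\le\frac c{2z^2}.\tag{1}$$

For a schedule, define

$$\lambda(t)=\sum_m f(t-x_m),\qquad \Lambda(t)=\sum_mF(t-x_m).$$

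Put $\bar t=\Delta+c$ and $B=f(c/3)/f(\bar t)\ge1$. For $s\le t\le\bar t$,

$$\lambda(s)\le B\lambda(t),\qquad \lambda(t)\le CS\Lambda(t)+1,\qquad \lambda'(t)\le CS\lambda(t)+1.\tag{2}$$

The first inequality holds because $f$ is unimodal with mode $c/3$. For the other two, apply (1) to the terms with $z\ge c/(4\log M)$. For smaller $z$, both $f(z)$ and $f'(z)$ are at most $1/M$.

Since $\Lambda(\bar t)\ge MF(c)$, for $2K\le Q\le MF(c)$ there is a time $t_Q\le\bar t$ with $\Lambda(t_Q)=Q$. Chebyshev's inequality gives

$$\Pr\{T_K>t_Q\}\le4/Q.\tag{3}$$

We also use Le Cam's inequality [9] in the following form. If independent particles fall in a set with probabilities $q_m$, then their arrival process in that set is within total variation $\sum_mq_m^2$ of the Poisson process with the same mean measure.

## III. Transmission over the DBMT Channel: FA Detection and Simultaneous Release

Let $g(y)=\exp(y-e^y)$ be the Gumbel density. The largest mass that it gives to an interval of length $b$ is found by equating $g$ at the two endpoints. It equals

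$$\gamma(b)=(1-e^{-b})\exp\Big(-\frac b{e^b-1}\Big),$$

which increases continuously and strictly from $0$ to $1$.

**Theorem 1.** (a) For fixed $\varepsilon\in(0,1)$,

$$N_1(M,\varepsilon)\sim\frac{2\Delta(\log M)^2}{c\,\gamma^{-1}(1-\varepsilon)},$$

and simultaneous codes attain this asymptotic size.

(b) For $1\le K\le M$, every simultaneous code satisfies

$$N(1-P_e)\le1+\frac{2K\Delta}{c}(\log M+2)^2 .$$

*Proof.* (a) Let $\beta=2S/c$. By [4, Thm. 2], $\beta(\min_mZ_m-b_M)$ converges in law to the density $g$ for suitable constants $b_M$. Simultaneous release times spaced by $b/\beta$ therefore give success probability at least $\gamma(b)-o(1)$. This proves achievability.

For the converse, fix $\eta\in(0,c)$ and let $\beta'=(1+\eta)^3\beta$. Put $H=-\log(1-F)$ and $z_\eta=c/(2(1+\eta)\log M)$. For $z\le z_\eta$ we have $H'(z)\le1/M$. For $z_\eta\le z\le\bar t$, (1) and $H\ge F$ give

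$$\frac{H'(z)}{H(z)}\le\frac{c}{2z^2}\cdot\frac{1+z/c}{1-F(z)}\le\beta'.$$

Hence, for every schedule, $R(t)=\sum_mH(t-x_m)$ satisfies $R'\le\beta'R+1$ on $[0,\bar t]$.

The density of $T_1$ is $p=R'e^{-R}$, and $E=R(T_1)$ is a unit exponential random variable. Moreover, $T_1\le\Delta+\eta$ with probability $1-o(1)$, uniformly in the schedule. For $\theta>0$, integrate $p\le\theta\beta'+(p-\theta\beta')_+$ over the disjoint decoding regions. This gives

$$1-P_e\le\frac{\theta\beta'(\Delta+\eta)}N+\mathbb E\Big(1-\frac{\theta e^E}{E+1/\beta'}\Big)_++o(1).$$

Since $\log E$ has density $g$, the expectation tends to $\int(g-\theta)_+$. Choose $\theta$ so that $\{g>\theta\}$ has length $b<\gamma^{-1}(1-\varepsilon)$. The integral is then $\gamma(b)-\theta b$. Thus $N\ge\beta'(\Delta+\eta)/b$ forces $P_e>\varepsilon$. Now let $\eta\downarrow0$ and $b\uparrow\gamma^{-1}(1-\varepsilon)$.

(b) For release time $x$, the observation has density

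$$p(\mathbf t|x)=\frac{M!}{(M-K)!}\,(1-F(t_K-x))^{M-K}\prod_{i=1}^Kf(t_i-x).$$

By (1), $-\partial_xp\le Kc\,p/(2(t_1-x)^2)$. Also, $\sup_xp(\mathbf t|x)\le p(\mathbf t|\Delta)+\int_0^\Delta(-\partial_xp)_+\,dx$. Therefore

$$N(1-P_e)\le\int\sup_xp(\mathbf t|x)\,d\mathbf t\le1+\frac{2K\Delta}c\,\mathbb EU^2,\qquad U=\frac c{2\min_mZ_m}.$$

Finally, $\Pr\{U>y\}\le Me^{-y}$, so $\mathbb EU^2\le(\log M+2)^2$. ∎

## IV. Transmission over the DBMT Channel for K > 1: Staggered Release

### A. Bursts

For $0\le u\le W_1$, let

$$z_u=\frac{c\,e^{u/2}}{\log M},\qquad \sigma_u=\frac{2z_u^2}c=\frac{2c\,e^u}S .$$

A *burst* with target time $\tau\in[\Delta/2,\Delta]$, depth $u$ and weight $a$ consists of $\lfloor a/F(z_u)\rfloor$ particles released at time $\tau-z_u$. It uses at most $aM^{1/2+o(1)}$ particles.

A particle is *early* if it arrives before $\tau$. Its *lead* $V$ is $\tau$ minus its arrival time. Since $z_u\le c/\sqrt{\log M}$, the number of early particles in a burst is within total variation $(a+1)e^{-\sqrt{\log M}/2}$ of $\mathrm{Poi}(a)$.

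Given that a particle is early, $\Pr\{V>y\}=F(z_u-y)/F(z_u)$. By (1) and the monotonicity of $f$ on $(0,c/3)$,

$$\Pr\{V>v\sigma_u\}\le e^{-v},\qquad \Pr\{V\le v\sigma_u\}\le2v.\tag{4}$$

The lead thus reveals the depth up to an additive error that is bounded in probability. The receiver does not know $\tau$, so it uses the statistics

$$D_i=\log\frac{T_K-T_i}{\sigma_0},\qquad i<K.$$

### B. A Poisson Allocation Problem

The code below places bursts at several levels, with depths of order $W_j$ at level $j$. The number of early particles from each level is random. Too few carry too little information, while too many exhaust the receiver before it can locate $\tau$. The following functions describe the best compromise.

For integers $0\le k\le m$ with $m\ge1$, and for $v\in[0,1]$, define

$$\Phi_{k,m}(v)=\max_{a\ge0}\Big[v\Pr\{\mathrm{Poi}(a)=k\}+\Pr\{k<\mathrm{Poi}(a)\le m\}\Big].$$

The maximum is attained at some $a\le m$.

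A *word* is a vector $\mathbf r=(r_1,\dots,r_p)$ of nonnegative integers with sum $n=K-1$ and with $r_p\ge1$. Its length $p$ is arbitrary. Put

$$n_j=r_j+\dots+r_p,\qquad \Psi_{\mathbf r}=\Phi_{r_1,n_1}\circ\dots\circ\Phi_{r_p,n_p},\qquad G_{\mathbf r}=\prod_{j=1}^pW_j^{r_j}.$$

A vector $\mathbf J=(J_1,\dots,J_p)$ *overshoots* $\mathbf r$ if $\mathbf J\ne\mathbf r$ and, at the first index $j$ where they differ, $r_j<J_j\le n_j$. Suppose that the $J_j$ are independent Poisson variables. Conditioning successively on $J_1,J_2,\dots$ and maximizing over the means gives

$$\max\Pr\{\text{overshoot}\}=\Psi_{\mathbf r}(0),\qquad \max\Pr\{\text{overshoot or }\mathbf J=\mathbf r\}=\Psi_{\mathbf r}(1).\tag{5}$$

**Lemma 1.** Fix $K\ge2$, and let $\pi(a)=\Pr\{\mathrm{Poi}(a)\ge K\}$ and $\kappa=K^K/K!$. Suppose that $x_0\in(0,1]$, $0\le\zeta_k\le2^{-k-1}$, and

$$x_{k+1}=\inf_{a\ge0}\big[(\pi(a)-\zeta_k)_++e^{-a}x_k\big].$$

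Then $x_k\sim\kappa k^{-n}$. In particular, taking $x_0=1$ and $\zeta_k=0$, the iterates of $\Phi_{0,n}$ satisfy $1-\Phi_{0,n}^{\circ k}(0)\sim\kappa k^{-n}$.

**Lemma 2.** For fixed $K\ge2$, the intervals $[\Psi_{\mathbf r}(0),\Psi_{\mathbf r}(1))$, taken over all words, partition $[0,1)$.

Both lemmas are proved in Appendix A.

### C. The Multilevel Code

**Proposition 1.** Fix $K\ge2$. For all large $M$, the following holds for every word $\mathbf r$ of length $p$ and every integer $\rho$ with $\max\{2,p\}\le\rho\le W_p^{1/7}$. If $N\le\rho^{-4K}SG_{\mathbf r}$, then there is a code of size $N$ with

$$P_e\le1-\Psi_{\mathbf r}(1)+C/\rho .$$

*Proof.* Let $a_1,\dots,a_p\le K$ be means that attain $\Psi_{\mathbf r}(1)$ in (5). We use random coding.

*Encoder.* Independently for each message, draw $\tau$ uniformly from $[\Delta/2,\Delta]$. Aim the following bursts at $\tau$:

- at each level $j\le p$, $\rho^2$ bursts of weight $a_j/\rho^2$, with independent depths uniform on $[W_j/4,W_j/2]$;
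- one closing burst of depth $0$ and weight $K\rho$.

The total weight is at most $2K\rho$, so fewer than $M$ particles are needed. The remaining particles are released at time $\Delta$ and cannot be early.

*Decoder.* Each message is subjected to $p$ tests. Test $j$ assigns the first $r_1$ arrivals to level $1$, the next $r_2$ to level $2$, and so on through level $j$. If $j<p$, it assigns one further arrival to level $j$. At most $K-1$ arrivals are assigned. Put

$$\theta_j=\rho^2\sigma_0\sqrt{W_j}\quad(j<p),\qquad\theta_p=\rho^2\sigma_0 .$$

A message passes test $j$ if both of the following hold:

- $0\le\tau-T_K\le\theta_j$;
- the assigned arrivals can be matched to distinct bursts of their assigned levels, with each $D_i$ within $3\log\rho$ of the depth of its burst.

The decoder outputs the message that passes some test, if that message is unique.

*The transmitted message.* Except with probability $C/\rho$, the early counts of the bursts can be coupled to equal independent Poisson variables whose means are the weights. Each of the following also fails with probability at most $C/\rho$.

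1. Every level burst has at most one early particle. The union bound here is $p\rho^2(K/\rho^2)^2$.
2. The closing burst has at least $K$ early particles. This follows from Chebyshev's inequality.
3. Every early particle of depth $u$ has lead in $[\rho^{-2}\sigma_u,\rho^2\sigma_u]$. This follows from (4).
4. All depths, including $0$, differ by at least $5\log\rho$. Within levels, the union bound is $40\rho^5(\log\rho)/W_p$. The other separations hold deterministically.

Under these conditions the early particles arrive in order of decreasing depth, and leads from different bursts differ by a factor of at least $\rho\ge2$. If arrival $i<K$ comes from a level burst of depth $u$ and has lead $V$, then $V/2\le T_K-T_i\le V$. Hence $|D_i-u|\le3\log\rho$.

Let $J_j$ count the early particles of level $j$. If $\mathbf J=\mathbf r$, then $T_K$ comes from the closing burst, and test $p$ is passed. If $\mathbf J$ overshoots at index $j$, then $j<p$ and $J_1+\dots+J_j\le K-1$. In that case $T_K$ comes from a burst of depth at most $W_{j+1}/2$, so its lead is at most $\theta_j$, and test $j$ is passed. By (5), the transmitted message passes with probability at least $\Psi_{\mathbf r}(1)-C/\rho$.

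*Other messages.* Their schedules are independent of the observation. Such a message satisfies the timing condition of test $j$ with probability at most $2\theta_j/\Delta$. A union bound over the matchings contributes a factor $24\rho^2(\log\rho)/W_i$ for each arrival assigned to level $i$.

Test $p$ is therefore passed with probability at most $C\rho^{3n+2}/(SG_{\mathbf r})$. For $j<p$ the bound is

$$\frac{C\rho^{3n+2}}{S\,W_1^{r_1}\cdots W_j^{r_j}\sqrt{W_j}}\le\frac{C\rho^{3n+2}}{SG_{\mathbf r}},$$

because $W_{j+1}^n\le C\sqrt{W_j}$. Summing over the tests and the messages gives at most $C/\rho$. Some realization of the code thus has the claimed error probability. ∎

## V. Performance Limits for Fixed K

### A. A Bound for Arbitrary Schedules

An arbitrary schedule need not consist of bursts, but it still has a depth at each time. Define

$$\mu(t)=\max\Big\{1,\ \max_{s\le t}\lambda(s)\Big\},\qquad d(t)=\Big\lfloor\log\frac S{\mu(t)}\Big\rfloor .$$

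The function $d$ is nonincreasing and at most $2W_1$. By (2), $d(t)\ge-\log(CQ)$ for $t\le t_Q$. The *profile* of $\mathbf t=(t_1,\dots,t_K)$ is $(d(t_1),\dots,d(t_K))$.

The next lemma applies the familiar likelihood-envelope bound (compare [10]) separately to each profile.

**Lemma 3.** For each $\mathbf d\in\mathbb Z^K$ there is a function $q_{\mathbf d}$ on $\{0<t_1<\dots<t_K\le\bar t\}$, not depending on the schedule, such that $\int q_{\mathbf d}\le C^KSe^{-d_K}$ and

$$e^{-(\Lambda(t_K)-\Lambda(t_1))}\prod_{i=1}^K\lambda(t_i)\le q_{\mathbf d}(\mathbf t)\tag{6}$$

whenever $\mathbf t$ has profile $\mathbf d$. Consequently, for every code and every set $\mathcal D$ of profiles,

$$\Pr\{\text{correct decision},\ T_K\le\bar t,\ \text{profile}\in\mathcal D\}\le\frac{C^KS}N\sum_{\mathbf d\in\mathcal D}e^{-d_K}.\tag{7}$$

Here the profile is computed from the transmitted schedule, and $C$ does not depend on $K$.

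*Proof.* Let $\nu_i=Se^{-d_i}/(eB)$. Then $\lambda(t_i)\le eB\nu_i$. By (2), for $t\in[t_i,\bar t]$,

$$\lambda(t)\ge\frac{\mu(t_i)-1}B\ge\nu_i-1.$$

Hence (6) holds with

$$q_{\mathbf d}(\mathbf t)=e^{\bar t}(eB)^{K-1}Se^{-d_K}\prod_{i<K}\nu_ie^{-\nu_i(t_{i+1}-t_i)} .$$

Integrating over the gaps and over $t_K$ bounds $\int q_{\mathbf d}$ as claimed.

The density of the observation is

$$\sum_{m_1,\dots,m_K\text{ distinct}}\ \prod_if(t_i-x_{m_i})\prod_{m\notin\{m_1,\dots,m_K\}}\big(1-F(t_K-x_m)\big).$$

Since $1-F\le e^{-F}$, this is at most $e^{K-\Lambda(t_K)}\prod_i\lambda(t_i)\le e^Kq_{\mathbf d}(\mathbf t)$. Summing over the disjoint decoding regions gives (7). ∎

### B. Fixed Error Probability

**Theorem 2.** Fix $K\ge2$ and $\varepsilon\in(0,1)$. Let $\mathbf r$ be the unique word with $\Psi_{\mathbf r}(0)\le1-\varepsilon<\Psi_{\mathbf r}(1)$. If $1-\varepsilon\ne\Psi_{\mathbf r}(0)$, then

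$$N_K(M,\varepsilon)=\Theta\Big((\log M)^2\prod_{j=1}^pW_j^{r_j}\Big).$$

The lower bound also holds at the countably many excluded values of $\varepsilon$.

*Proof.* The lower bound is Proposition 1 with a large constant $\rho$.

For the upper bound, fix a large $Q$. For each schedule, divide time into consecutive zones according to $d(t)$:

- zone $0$: $d>2W_1-3\log Q$;
- zone $1$: $KW_2<d\le2W_1-3\log Q$;
- zone $j$, for $2\le j\le p$: $KW_{j+1}<d\le KW_j$;
- zone $p+1$: $d\le KW_{p+1}$.

Let $C_Q$ denote constants that may also depend on $Q$ and $\mathbf r$. Up to time $t_Q$, there are at most $C_Q$ possible depths in zone $0$, and at most $C_QW_j$ in zone $j\ge1$.

For $1\le j\le p$, let $J_j$ count all particles that arrive in zone $j$ by time $t_Q$. Outside zone $0$, (2) gives $\lambda\ge Q^3/(eB)$. The part of $[0,t_Q]$ outside zone $0$ therefore has length at most $C/Q^2$. Each particle falls there with probability at most $C/Q^2$, and these probabilities sum to at most $Q$. Le Cam's inequality and (5) yield

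$$\Pr\{\mathbf J\text{ overshoots }\mathbf r\}\le\Psi_{\mathbf r}(0)+C/Q.\tag{8}$$

Suppose now that $T_K\le t_Q$ and that $\mathbf J$ does not overshoot. Let $k_j$ count the *observed* arrivals in zone $j$, and write $\mathbf k=(k_1,\dots,k_p)$. We bound $\sum e^{-d_K}$ over the possible profiles in three cases.

*Case 1: $\mathbf k=\mathbf r$.* The $K-1$ entries in zones $1,\dots,p$ can be chosen in at most $C_QG_{\mathbf r}$ ways. The remaining entry either lies in zone $0$, or is $d_K$ and lies in zone $p+1$. In the latter case its contribution is a geometric series bounded by $CQ$. The sum is at most $C_QG_{\mathbf r}$.

*Case 2: $k_j<r_j$ at the first index where $\mathbf k$ and $\mathbf r$ differ.* Since $e^{-d_K}\le CQ$, the sum is at most

$$C_QW_1^{r_1}\cdots W_{j-1}^{r_{j-1}}W_j^{r_j-1}W_{j+1}^K\le C_QG_{\mathbf r}.$$

*Case 3: $k_j>r_j$ at that index.* If $T_K$ lay in a later zone, then $J_i=k_i$ for $i\le j$ and $J_1+\dots+J_j\le K-1$, which is an overshoot. Hence $T_K$ lies in zone $j$, and $e^{-d_K}\le W_j^{-K}$. This cancels the choices in zone $j$, so the sum is at most $C_QW_1^{r_1}\cdots W_{j-1}^{r_{j-1}}\le C_QG_{\mathbf r}$.

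Combining (3), (7) and (8), every code satisfies

$$1-P_e\le\Psi_{\mathbf r}(0)+\frac CQ+\frac{C_QSG_{\mathbf r}}N .$$

Choosing $Q$ with $\Psi_{\mathbf r}(0)+C/Q<1-\varepsilon$ completes the proof. ∎

Since $G_{\mathbf r}\to\infty$, comparison with Theorem 1(b) shows that simultaneous release loses an unbounded factor for every fixed $K\ge2$ and $\varepsilon\in(0,1)$.

**Example 1.** For $K=2$, the words are $(0,\dots,0,1)$. We have $\Phi_{1,1}(v)=v/e$ and $\Phi_{0,1}(v)=e^{v-1}$. Define $\varepsilon_0=1$ and $\varepsilon_p=1-e^{-\varepsilon_{p-1}}$. Then $N_2(M,\varepsilon)=\Theta(SW_p)$ for $\varepsilon_p<\varepsilon<\varepsilon_{p-1}$. The first three of these infinitely many regimes are shown below.

| Range of $\varepsilon$ (endpoints rounded) | Order of $N_2(M,\varepsilon)$ |
|---|---|
| $(0.632,\,1)$ | $(\log M)^2\log\log M$ |
| $(0.469,\,0.632)$ | $(\log M)^2\log\log\log M$ |
| $(0.374,\,0.469)$ | $(\log M)^2\log\log\log\log M$ |

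**Remark 1** (*Relation to contention resolution*). For $K=2$, the allocation problem asks that the first nonempty level contain exactly one particle. That problem and its recursion are known from timer-based selection in wireless networks [11]. What is shown here is that the recursion governs the DBMT channel, with one slot for each iterated logarithm of $M$.

### C. Vanishing Error Probability

Consider $\lceil AS\rceil$ messages. By Theorem 1, the error probability stays bounded away from zero if $K=1$. The same is true of simultaneous codes when $A>2K\Delta/c$. Staggered release removes this error floor.

**Theorem 3.** For fixed $K\ge2$ and $A>0$,

$$P_K\big(M,\lceil A(\log M)^2\rceil\big)\sim\frac{K^K}{K!\,(\log^*M)^{K-1}} .$$

*Proof.* Let $p$ be the largest index with $W_p\ge e^\ell$. Then $\ell-\log^*\ell-3\le p\le\ell$, so $p\sim\ell$. Take the word $(0,\dots,0,n)$ of length $p$, and take $\rho=\ell^K$. For large $M$ the conditions of Proposition 1 hold with $N=\lceil AS\rceil$. By Lemma 1, the resulting code has

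$$P_e\le1-\Phi_{0,n}^{\circ(p-1)}(0)+C\ell^{-K}=(\kappa+o(1))\,\ell^{-n}.$$

The matching lower bound is proved in Appendix B. ∎

**Remark 2** (*The leading constant*). The constant $K^K/K!$ does not depend on $c$, $\Delta$ or $A$.

## VI. A Growing Number of Arrivals

**Theorem 4.** Fix $\varepsilon\in(0,1)$. There are positive constants $K_0,C_1,C_2$ such that, for all large $M$ and $K_0\le K\le W_1$,

$$C_1K\log\frac{eW_1}K\le\log N_K(M,\varepsilon)-2\log\log M\le C_2K\log\frac{eW_1}K .$$

*Proof.* For the upper bound, take $Q=2K+8/(1-\varepsilon)$. Up to time $t_Q$ there are at most $3W_1$ possible depths. Profiles are nonincreasing, so their number is at most

$$\binom{\lfloor3W_1\rfloor+K}K\le\Big(\frac{4eW_1}K\Big)^K.$$

Each has $e^{-d_K}\le CQ$. By (3) and (7),

$$\frac{1-\varepsilon}2\le\frac{C^KQS}N\Big(\frac{4eW_1}K\Big)^K,$$

which gives the upper bound.

For the lower bound, first suppose that $K\le10^{-6}W_1$. Draw $\tau$ as in Proposition 1. Use $k=\lfloor K/2\rfloor$ bursts of weight $1$, with independent depths uniform on $[W_1/4,W_1/2]$. Add a closing burst of depth $0$ and weight $2K$, and release the remaining particles at time $\Delta$.

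By (4), each of the $k$ bursts independently has an early particle with lead in $[\sigma_u/8,2\sigma_u]$ with probability at least $0.4$. By Chebyshev's inequality and (4), the following hold together with probability at least $1-C/K$:

- at least $k/3$ of the $k$ bursts have such a particle;
- the $k$ bursts have at most $K-1$ early particles in total;
- the closing burst has at least $K$ early particles, none with lead above $K\sigma_0$.

On this event, $0\le\tau-T_K\le K\sigma_0$. Since $\sigma_u/8\ge2K\sigma_0$ for $u\ge W_1/4$, at least $k/3$ of the depths lie within $3$ of some $D_i$. The decoder looks for the unique message with these two properties.

Any other message has them with probability at most

$$\frac{2K\sigma_0}\Delta\,2^k\Big(\frac{24K}{W_1}\Big)^{k/3}\le\frac{CK}S\Big(\frac K{eW_1}\Big)^{k/6}.$$

A union bound proves the claim when $K_0$ is large. For $10^{-6}W_1<K\le W_1$, the receiver uses only the first $\lfloor10^{-6}W_1\rfloor$ arrivals, and $C_1$ is decreased. ∎

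**Remark 3** (*The leading term*). For $K\le W_1$, Theorem 1 shows that the best simultaneous codes have $\log N\sim2\log\log M$. With arbitrary schedules, this remains the optimal leading term if and only if $K=o(\log\log M)$.

## VII. Conclusions

For large constellations, simultaneous release is asymptotically optimal with the FA detector. It ceases to be so as soon as the receiver records a second arrival. Staggered release then conveys information through the logarithms of the gaps between arrivals. For fixed $K$, a single Poisson recursion determines both the order of the largest constellation, outside a countable set of error probabilities, and the minimal error probability at constellation size $\lceil A(\log M)^2\rceil$.

These results are asymptotic and assume exact timing. The gains for fixed $K$ grow very slowly, and no advantage at practical particle counts is claimed. The order of $N_K$ at the exceptional error probabilities, and the range $K>\log\log M$, are not determined here.

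## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let

$$\varphi(y)=\min_{a\ge0}\big[\pi(a)+e^{-a}y\big]=1-\Phi_{0,n}(1-y).$$

The derivative of the bracket in $a$ is $e^{-a}(a^n/n!-y)$, so the minimizer is $a=(n!\,y)^{1/n}$. Thus $\varphi$ is continuous and increasing, with $\varphi(y)<y$ for $y>0$. Taylor expansion gives

$$\varphi(y)=y\Big(1-\frac nK(n!\,y)^{1/n}+O(y^{2/n})\Big),\qquad y\to0 .$$

We have $\varphi(x_k)-\zeta_k\le x_{k+1}\le\varphi(x_k)$, so $x_k\to0$. Each $x_{k+1}$ is positive, because the function being minimized is positive and continuous, with a positive limit as $a\to\infty$.

Any $a$ with $\pi(a)>x_k+\zeta_k$ does worse than $a=0$. Only values $a=o(1)$ therefore matter, and $x_{k+1}/x_k\to1$. It follows that $x_k=e^{-o(k)}$, and hence $\zeta_k=o(x_k^2)$. The expansion of $\varphi$ now yields

$$x_{k+1}^{-1/n}-x_k^{-1/n}\to\frac{(n!)^{1/n}}K .$$

Summing over $k$ gives $x_k\sim K^n/(n!\,k^n)=\kappa k^{-n}$. ∎

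*Proof of Lemma 2.* Each $\Phi_{k,m}$ is continuous. It is strictly increasing, because for $v>0$ the coefficient of $v$ at a maximizing $a$ is positive. Furthermore,

$$\Phi_{m,m}(0)=0,\qquad\Phi_{k,m}(0)=\Phi_{k+1,m}(1)\quad(k<m),\qquad\Phi_{0,m}(1)=1.$$

Every $v\in[0,1)$ therefore equals $\Phi_{k,m}(v')$ for a unique pair $(k,v')$ with $v'\in[0,1)$.

Start with $m=n$, record the digit $k$, and repeat with $(v',m-k)$ until $m=0$. An infinite run of zero digits would require the current value to be at least $\Phi_{0,m}^{\circ i}(0)$ for all $i$. This is impossible by Lemma 1 applied with $K=m+1$. The procedure thus terminates, and it produces the unique word whose interval contains $v$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 3

Let $N=\lceil AS\rceil$. By the upper bound, we may restrict attention to codes with $P_e\to0$. Fix $\delta\in(0,1)$ and a constant $\omega\ge2$, to be chosen below.

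Let $p$ be the largest index with $W_p\ge\omega$. Then $p\sim\ell$, $W_p<e^\omega$, and $W_{p-k}\ge2^k\omega$ for $0\le k<p$.

For each message, put $s_0=0$. For $1\le j\le p$, let $s_j$ be the first time at which $\lambda$ reaches $SW_j^{-K-2}$. Since $\lambda(\Delta+c/2)\ge M/C$, all these times are at most $\Delta+c/2$.

On $I_j=[s_{j-1},s_j)$ the depth satisfies

$$(K+2)\log W_j-1<d(t)\le(K+2)W_j .$$

Let $\mathcal D_j$ be the set of integer vectors with all $K$ entries in this range. Then

$$\sum_{\mathbf d\in\mathcal D_j}e^{-d_K}\le CW_j^{-2}.\tag{9}$$

### A. A Poisson Channel

Consider first the channel in which each message generates a Poisson process $\Pi$, with its intensity $\lambda$, on $[s_1,\infty)$. The decoder sees the first $K$ points. No error is counted if there are fewer than $K$.

**Claim.** For large $M$, uniformly over schedules and decoders, all but at most $\delta N$ messages have error probability at least $(1-\delta)\kappa\ell^{-n}$.

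*Step 1: decisions within one interval.* For $2\le j\le p$, let $\chi_{w,j}$ be the probability, given message $w$ and no point before $s_{j-1}$, that $I_j$ contains at least $K$ points and the decision is correct. The conditional density of the first $K$ points is

$$e^{-(\Lambda(t_K)-\Lambda(s_{j-1}))}\prod_i\lambda(t_i).$$

By (6), (9) and the disjointness of the decoding regions, $\sum_w\chi_{w,j}\le CSW_j^{-2}$. Hence at most $CS\sum_jW_j^{-1}\le2CS/\omega$ messages have $\chi_{w,j}>1/W_j$ for some $j$. Choose $\omega$ so that this number is at most $\delta N/2$, and discard these messages.

*Step 2: decisions after $s_p$.* Divide time into cells of length $b/S$, where $b=4\bar t/(\delta A)$. At most $\delta N/2$ cells meet $[0,\bar t]$. Assign to each message the first cell that begins after its time $s_p$.

By (2) and Grönwall's inequality, on $[s_p,s_p+2b/S]$ we have

$$\frac{Se^{-(K+2)\omega}}B\le\lambda(t)\le(S+1)e^{Cb}.$$

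Condition on there being no point before $s_p$. On the ordered $K$-tuples in the assigned cell, the density of the observation is then at least a positive constant times $S^K$. These tuples form a simplex of volume $(b/S)^K/K!$.

In each cell, at most one message has a decoding region that covers more than half of the simplex. Discard those messages. Every remaining message has conditional error probability at least some $x_0\in(0,1]$ that depends only on $\delta,A,K,c,\Delta$.

*Step 3: recursion.* For a remaining message, let $y_j$ be its error probability given no point before $s_j$. Let $a_j=\Lambda(s_j)-\Lambda(s_{j-1})$. Then $y_p\ge x_0$, and

$$y_{j-1}\ge\big(\pi(a_j)-1/W_j\big)_++e^{-a_j}y_j,\qquad2\le j\le p.$$

By induction, $y_{p-k}\ge x_k$, where $x_k$ is the sequence of Lemma 1 with $\zeta_k=2^{-k-1}$. The unconditional error probability is $y_1\ge x_{p-1}\sim\kappa\ell^{-n}$. This proves the claim.

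### B. Transfer to the DBMT Channel

The arrivals before $s_1$ need not be approximately Poisson. We show that they cannot improve the bound.

For each message, number the particles so that their probabilities of arriving before $s_1$ satisfy $p_1\ge p_2\ge\cdots$. Call the message *regular* if $\sum_{m\ge K}p_m\le\delta$.

If a message is not regular, each residue class of indices modulo $K$ has total probability at least $p_K+p_{2K}+\dots\ge\delta/K$. For that message, $\Pr\{T_K<s_1\}\ge(1-e^{-\delta/K})^K$. On the other hand, (7) and (9) show that, averaged over all messages,

$$\Pr\{T_K<s_1\}\le P_e+\frac{C}{AW_1^2}\to0.$$

All but $o(N)$ messages are therefore regular.

Fix a regular message, and let $\mathcal A$ be its set of arrival times before $s_1$. Put $Q=\ell^K$, and define $t'$ by $\Lambda(t')=\Lambda(s_1)+Q$. Since $\Lambda(s_1)\le S\bar t$, we have $t'\le\bar t$. By (2), particle $m$ falls in $[s_1,t']$ with probability $q_m\le CQW_1^{K+2}/S$.

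For each particle, make its contributions to $[0,s_1)$ and $[s_1,t']$ independent, and then make the second contribution Poisson. These changes cost at most $2p_mq_m+q_m^2$ in total variation. Since $\sum_mp_m\le K$ and $\sum_mq_m=Q$, the total cost is $o(\ell^{-n})$. The resulting Poisson process has at least $K$ points in $[s_1,t']$, except with probability at most $4/Q=o(\ell^{-n})$.

Up to $o(\ell^{-n})$ in total variation, the observation thus consists of the first $K$ points of $\mathcal A\cup\Pi$, with $\mathcal A$ and $\Pi$ independent.

Every fixed finite set $\alpha$ of times defines a decoder for the Poisson channel: add $\alpha$ to the observed points, keep the $K$ smallest, and apply the original decoder. Let $\mathcal B(\alpha)$ be the set of messages whose error probability under this decoder is below $(1-\delta)\kappa\ell^{-n}$. By the claim, $|\mathcal B(\alpha)|\le\delta N$.

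For a regular message $w$, let $\mathcal E_w$ be the event that only particles $1,\dots,n$ contribute to $\mathcal A$. Its probability is at least $1-\delta$. Restricted to $\mathcal E_w$, the law of $\mathcal A$ has density at most $(n\max f)^k$ on the $k$-point subsets of $[0,\bar t]$, for $0\le k\le n$. It is therefore bounded by a single measure $\nu$ of total mass at most $C$, which does not depend on $w$, $M$ or $\delta$. Consequently,

$$\frac1N\sum_{w\text{ regular}}\Pr\{\mathcal E_w,\ w\in\mathcal B(\mathcal A)\mid w\}\le\int\frac{|\mathcal B(\alpha)|}N\,d\nu(\alpha)\le C\delta .$$

Combining these estimates,

$$P_e\ge\big(1-\delta-C\delta-o(1)\big)(1-\delta)\,\kappa\ell^{-n}-o(\ell^{-n}).$$

Letting $M\to\infty$ and then $\delta\downarrow0$ completes the proof. ∎
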